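\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[lemma]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\fn}[1]{\|#1\|_{\rm F}}
\newcommand{\nuc}[1]{\|#1\|_{\rm nuc}}
\newcommand{\hT}{\widehat\Theta}
\newcommand{\tX}{\widetilde X}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\one}{\mathbf 1}

\title{Learning from Comparisons on a Graph:\\ Sharp Dependence on the Topology}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Users compare pairs of items drawn from a weighted graph, and their answers follow a MultiNomial Logit (MNL) model with a low-rank preference matrix. Negahban, Oh, Thekumparampil and Xu bounded the error of a nuclear norm estimator for this problem in terms of the spectral gap of the graph. We show that the minimax error is governed by other quantities. In the Laplacian-induced norm, their bound holds with no spectral gap term, no logarithm and no restriction on the sample size. The minimax risk in this norm is determined by the degrees alone, on every graph and at every sample size, and it is attained without knowing the graph. In the Frobenius norm, we give a new estimator and a matching lower bound. With $d_1$ users, rank $r$ and $n$ samples, the squared error per user is of order $(d_1\sum_{k\le r}\mu_k^{-1}+r\sum_k\mu_k^{-1})/n$, where $\mu_1\le\mu_2\le\cdots$ are the nonzero Laplacian eigenvalues. This holds on every connected graph beyond an explicit sample size. The upper bound holds at all sample sizes on weighted trees, expanders and barbells. On the line and the barbell, the rate does not depend on the rank.
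\end{abstract}

\section{Introduction}

A platform that asks its users to compare items can rarely ask about every pair. Some pairs make no sense, and others are seldom displayed together. We study how this pattern limits what can be learned about the preferences of $d_1$ users over $d_2$ items, when the preferences form a matrix $\Theta^*$ of rank $r$ with entries bounded by $\alpha$.

Negahban, Oh, Thekumparampil and Xu \cite{NOTX} model the pattern by \emph{graph sampling}: each of $n$ pairs is drawn from a weighted graph on the items. Let $L$ be its Laplacian, $\mu_1$ the smallest nonzero eigenvalue of $L$, and $d=d_1+d_2$. For a likelihood estimator penalized by the nuclear norm of $\Theta L^{1/2}$, their main result \cite[Theorem 1]{NOTX} gives, with high probability,
\begin{equation}\label{eq:old}
\frac1{d_1}\fn{(\hT-\Theta^*)L^{1/2}}^2\;\lesssim_\alpha\;\frac{rd\log d}{n}+\frac{rd_1\log^2d}{\mu_1n^2},
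\end{equation}
provided that $n\lesssim\min\{(d_1/\mu_1)^{2/3},d^2\}\log d$. Three questions remain.
\begin{itemize}
\item \emph{Poorly connected graphs.} On the line and the barbell, $\mu_1\asymp d_2^{-3}$. If $d_1=d_2$, the right side of \eqref{eq:old} is then at least a constant for every permitted $n$. On the basis of simulations, \cite{NOTX} suggests that the second term and the limit on $n$ are unnecessary.
\item \emph{Unknown graphs.} In practice $L$ is replaced by its empirical version. This is supported in \cite{NOTX} by experiments only.
\item \emph{Error in the preferences themselves.} The left side of \eqref{eq:old} measures accuracy only on the pairs that get sampled. Dividing by $\mu_1$ bounds the Frobenius error, but this charges every degree of freedom at the price of the worst direction.
\end{itemize}

\noindent{\bf Contribution.}
Theorem \ref{thm:L} replaces the right side of \eqref{eq:old} by $rd/n$, for the same estimator, every graph and every $n$. It also covers deterministic lists of pairs. Theorem \ref{thm:deg} determines the minimax risk in this norm from the degree sequence, and attains it with an empirical Laplacian.

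Theorems \ref{thm:F} and \ref{thm:Flb} show that the Frobenius risk is governed by
\[
\cS=d_1\sum_{k\le r}\mu_k^{-1}+r\tr(L^\dagger)
\]
in place of $rd\log d/\mu_1$. On the line and the barbell, the gain is a factor of order $r(d/d_1)\log d$. The obstacle is that the logistic link creates a bias on each edge, and these biases add up along paths. We sort the edges by how far their bias spreads, and fit each class separately. A class can be an arbitrarily badly connected subgraph, so this step depends on Theorem \ref{thm:L}. Throughout, rates are sharp up to factors that depend only on $\alpha$.

\bigskip\noindent{\bf Notations.}
We write $\|A\|$, $\fn A$ and $\nuc A$ for the spectral, Frobenius and nuclear norms, and $\sigma_j(A)$ for the singular values. The norms $\|A\|_1$ and $\|A\|_\infty$ are entrywise, and $\|A\|_L=\fn{AL^{1/2}}$. Negative powers of $L$, including the pseudo-inverse $L^\dagger$, act on its range. The letters $c,C$ denote universal constants, and a subscript $\alpha$ allows dependence on $\alpha$. A random variable $\zeta\ge0$, possibly defined on an enlarged probability space, is \emph{$D$-small} if $\E\zeta^2\le Ce^{-D}$.

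\subsection{Related Work}

{\bf Low-rank MNL models.} Nuclear norm methods for comparisons were analyzed in \cite{LN,OTX,PNZSD}. The closest work is \cite{NOTX}, and we know of no sharper guarantee for general graph sampling. Entrywise bounds and inference are developed in \cite{FKZ,LSS}. In particular, \cite{FKZ} follows a Newton step by a spectral projection, under Erd\H os--R\'enyi sampling and conditions on the singular values and vectors. Our Frobenius estimator borrows this outline, which also appears in matrix completion \cite{CFMY}.

\bigskip\noindent{\bf Topology in the Bradley--Terry model.} For a single user, the role of the Laplacian spectrum was identified in \cite{HOX,Shah}. The trace of a Laplacian pseudo-inverse gives the minimax rate when each edge is compared many times \cite{HOS}. Entrywise bounds in terms of the spectral gap are proved in \cite{YM}. These results do not address how the spectrum interacts with the rank.

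\bigskip\noindent{\bf Matrix completion and concentration.} Rates without logarithms are known for entry sampling under regularity conditions on the design \cite{AK,LW}. Empirically weighted nuclear norms were studied in \cite{FSSS}. We use the restricted strong convexity framework of \cite{NW}. Deleting a few observations to reduce a spectral norm is an idea from \cite{KMO,LLV}. We choose the deletions by the barrier method of \cite{BSS,SV}, with a weighted form of the potential in \cite{ALO}. Barrier arguments for matrix concentration also appear in \cite{WLZ}.

\section{Model and Approach}

\subsection{MNL Model under Graph Sampling}

Let $P$ be a symmetric nonnegative $d_2\times d_2$ matrix with zero diagonal whose entries sum to one. Its degrees are $\pi_j=\sum_kP_{jk}$, and its Laplacian is $L=\operatorname{diag}(\pi)-P$. The samples are independent. Sample $t$ consists of a uniform user $i_t$, an independent pair $(j_t,k_t)\sim P$, and an outcome $y_t\in\{0,1\}$ with
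\[
\Pr(y_t=1\mid X_t)=f(\ip{X_t}{\Theta^*}),\qquad X_t=e_{i_t}x_t^T,\quad x_t=e_{j_t}-e_{k_t}.
\]
Here $f(z)=1/(1+e^{-z})$. Note that $\E x_tx_t^T=2L$. We put $\psi=f'$ and $\gamma=1/\psi(2\alpha)=2+2\cosh2\alpha$, so that $\gamma\ge4\alpha$.

The set $\Omega_\alpha$ consists of the matrices with $\|\Theta\|_\infty\le\alpha$ whose rows sum to zero on each connected component. Those of rank at most $r$ form $\Omega_{\alpha,r}$.

\subsection{Nuclear Norm Regularization}

Let $\ell_t(z)=\log(1+e^z)-y_tz$. We consider
\begin{equation}\label{eq:est}
\hT\in\arg\min_{\Theta\in\Omega}\ \frac1n\sum_{t=1}^n\ell_t(\ip{X_t}{\Theta})+\lambda\nuc{\Theta L^{1/2}},
\end{equation}
where $\Omega$ is a closed convex subset of the box $\{\|\Theta\|_\infty\le\alpha\}$ that contains $\Theta^*$. The choice $\Omega=\Omega_\alpha$ gives the estimator of \cite{NOTX}.

We analyze \eqref{eq:est} under \emph{generalized graph sampling}. The only change is that $x_t$ may have any law on the vectors $e_j-e_k$, including zero, and this law may depend on $t$. We then define
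\[
L=\frac1{2n}\sum_{t=1}^n\E x_tx_t^T .
\]
If the pairs are deterministic, or are conditioned on, this is the empirical Laplacian. A sample with $x_t=0$ has no effect on \eqref{eq:est}, so discarding a sample amounts to setting $x_t=0$.

\section{Learning the MNL Model in the Laplacian-induced Norm}

\subsection{Performance Guarantee}

\begin{theorem}\label{thm:L}
Under generalized graph sampling, let $D=d_1+\rank L$ and $\lambda\ge\lambda_0=C_0\sqrt{D/(nd_1)}$, where $C_0$ is a sufficiently large universal constant. For every $n\ge1$ there is a $D$-small variable $\zeta$ such that every solution of \eqref{eq:est} satisfies, for all integers $r\ge1$,
\[
\frac1{d_1}\|\hT-\Theta^*\|_L^2\le C\Big(\gamma^2rd_1\lambda^2+\gamma\lambda\sum_{j>r}\sigma_j(\Theta^*L^{1/2})+\frac{\gamma^2\zeta}{n}\Big).
\]
\end{theorem}

The proof is in Appendix \ref{app:L}. The dependence on $\alpha$ is the same as in \cite{NOTX}. Since $\Pr(\zeta>1)\le Ce^{-D}$, we obtain the following.

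\begin{corollary}[{\bf Exact low-rank matrices}]\label{cor:L}
Suppose that $\Theta^*L^{1/2}$ has rank at most $r$, where $r\ge1$, and take $\lambda=\lambda_0$. Then $\|\hT-\Theta^*\|_L^2/d_1$ is at most $C\gamma^2rD/n$, both in $L^2$ norm and with probability at least $1-Ce^{-D}$.
\end{corollary}

\subsection{Information-theoretic Limit on Every Graph}

Items that are almost never sampled should not count towards the dimension. To express this, let
\[
\varphi(x)=\sum_{j}\min\{\pi_j,x\},\qquad
\cR=\varphi\Big(\frac rn\Big)+\min\Big\{\frac{rd_1}n,\ \varphi\Big(\frac{d_1}n\Big)\Big\}.
\]

\begin{theorem}\label{thm:deg}
Under graph sampling, for every $P$, every $n\ge1$ and $1\le r\le d_1$,
\[
c\min\{\alpha^2,1\}\,\cR\le\inf_{\hT}\sup_{\Theta^*\in\Omega_{\alpha,r}}\frac1{d_1}\E\|\hT-\Theta^*\|_L^2\le C\gamma^2\cR .
\]
The upper bound is attained by discarding the least frequently observed items and solving \eqref{eq:est} with the empirical Laplacian. This estimator uses $r$ and $\alpha$, but not $P$.
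\end{theorem}

The two bounds are proved in Appendices \ref{app:deg} and \ref{app:lb}. If all degrees are at least $c/d_2$ and $r\le\min\{d_1,d_2\}$, then $\cR\asymp\min\{1,rd/n\}$. The complete, star, line and barbell graphs therefore have the same risk, in agreement with the experiments of \cite{NOTX}.

\section{Learning the MNL Model in the Frobenius Norm}

In this section the graph is connected and known, and $1\le r\le\min\{d_1,d_2-1\}$. Let $\mu_1\le\dots\le\mu_{d_2-1}$ be the nonzero eigenvalues of $L$, with orthonormal eigenvectors $v_k$.

For an edge $e=\{j,k\}$ put $x_e=e_j-e_k$ and $\kappa(e)=\|L^\dagger x_e\|_1$. This measures the total effect on the scores of a bias on $e$. Let $\kappa_1\ge\dots\ge\kappa_{d_2-1}$ be the edge weights of a maximum spanning tree for $\kappa$. Define
\[
\cS=d_1\sum_{k\le r}\mu_k^{-1}+r\sum_{k<d_2}\mu_k^{-1},\qquad
\cT=d_1\sum_{k\le r}\kappa_k+r\sum_{k<d_2}\kappa_k .
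\]
The estimator has three steps.
\begin{enumerate}
\item For each nonempty class $E_s=\{e:2^s\le\kappa(e)<2^{s+1}\}$, $s\in\mathbb Z$, compute a pilot $\hT_s$ as follows. Take the first $\lfloor n/2\rfloor$ samples, set $x_t=0$ for those outside $E_s$, and solve \eqref{eq:est} over $\Omega_\alpha$. Use the Laplacian $L_s=\sum_{e\in E_s}P_ex_ex_e^T$ and the corresponding $\lambda_0$.
\item For each of the other $m=\lceil n/2\rceil$ samples, let $z_t=\ip{X_t}{\hT_s}$, where $E_s$ contains its edge. Form
\[
w_t=z_t+\frac{y_t-f(z_t)}{\psi(z_t)},\qquad Y=\frac{d_1}{2m}\sum_tw_tX_tL^\dagger .
\]
\item With $\tau=C_1\gamma\sqrt{d_1\cS/(rn)}$ for a sufficiently large universal $C_1$, return
\[
\widetilde\Theta=\arg\min_{\Theta\in\Omega_\alpha}\ \tfrac12\fn{\Theta-Y}^2+\tau\nuc\Theta .
\]
\end{enumerate}
All of these programs are convex.

\subsection{Performance Guarantee}

\begin{theorem}\label{thm:F}
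For every connected graph, every $n\ge2$ and every $\Theta^*\in\Omega_{\alpha,r}$,
\[
\frac1{d_1}\E\fn{\widetilde\Theta-\Theta^*}^2\le C_\alpha\Big(\frac{\cS}{n}+\frac{\cT}{n}\min\Big\{1,\frac{d_1\cT}{n}\Big\}\Big).
\]
\end{theorem}

The proof is in Appendix \ref{app:F}. The first term is the cost of the noise, and the second accounts for the bias of the pilots. Nothing is assumed about the singular vectors or the nonzero singular values of $\Theta^*$.

\subsection{Information-theoretic Lower Bound}

Let
\[
\nu=\max_j\Big\{d_1\sum_{k\le r}\frac{v_k(j)^2}{\mu_k}+rL^\dagger_{jj}\Big\},\qquad n_0=\nu\log(16d_1d_2).
\]
The expression in braces sums to $\cS$ over $j$, so $\nu$ is the largest share of $\cS$ carried by one item.

\begin{theorem}\label{thm:Flb}
For every connected graph and every $n\ge1$,
\[
\inf_{\hT}\sup_{\Theta^*\in\Omega_{\alpha,r}}\frac1{d_1}\E\fn{\hT-\Theta^*}^2\ge c\min\{\alpha^2,1\}\,\frac{\cS}{n+n_0}.
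\]
\end{theorem}

The proof is in Appendix \ref{app:lb}.

\subsection{Matching Bounds and the Role of the Topology}

\begin{corollary}[{\bf Minimax Frobenius risk}]\label{cor:F}
On every connected graph, for $n\ge\max\{n_0,d_1\cT^2/\cS\}$,
\begin{equation}\label{eq:rate}
\inf_{\hT}\sup_{\Theta^*\in\Omega_{\alpha,r}}\frac1{d_1d_2}\E\fn{\hT-\Theta^*}^2\asymp_\alpha\frac{\cS}{nd_2}.
\end{equation}
In each of the following cases the upper bound holds for all $n\ge2$, and \eqref{eq:rate} holds for all $n\ge n_0$:
\begin{enumerate}
\item[(a)] trees with arbitrary weights;
\item[(b)] expanders, meaning $\mu_1\ge c/d_2$, which include the complete graph;
\item[(c)] the barbell, that is, two equal cliques joined by an edge, with uniform weights;
\item[(d)] the square two-dimensional torus with uniform weights, if $d_1\ge d_2\ge r^2$.
\end{enumerate}
\end{corollary}

Appendix \ref{app:ex} proves the corollary and evaluates \eqref{eq:rate} for uniform weights:
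\begin{center}
\begin{tabular}{lcc}
\hline
Graph & Minimax rate \eqref{eq:rate} & First term of \eqref{eq:old} over $\mu_1d_2$\\
\hline
Complete, star & $rd/n$ & $rd\log(d)/n$\\
Torus, as in (d) & $d_1d_2\log(1+r)/n$ & $rd_1d_2\log(d)/n$\\
Line, barbell & $d_1d_2^2/n$ & $rd\,d_2^2\log(d)/n$\\
\hline
\end{tabular}
\end{center}
For these graphs $\nu\lesssim\cS/d_2$, so $n\ge n_0$ holds whenever the minimax rate shown is below $c/\log d$.

On the line and the barbell, rank one is as hard as full rank. Shared structure among the users then gives no gain in the Frobenius rate. In the Laplacian-induced norm it gives the same gain as on the complete graph.

\section{Conclusion}

The degrees of the sampling graph determine how well the sampled comparisons can be predicted. The spectral quantity $\cS$ determines how well the preference matrix can be recovered. Two questions are left open.

\bigskip\noindent{\bf Intermediate sample sizes.} When $\cT\gg\cS$, our Frobenius bounds need not match for $n<d_1\cT^2/\cS$. A higher order bias correction might narrow this range.

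\bigskip\noindent{\bf Adaptation.} The estimator $\widetilde\Theta$ uses $P$ and $r$. We do not know whether its guarantee can be attained without them.

\appendix

\section{Proof of Theorem \ref{thm:L}}\label{app:L}

The first lemma takes the place of the matrix Bernstein inequality. It needs no bound on the individual summands, which is where the spectral gap entered in \cite{NOTX}. The deletions occur only in the analysis.

\begin{lemma}[{\bf Deletion}]\label{lem:del}
Let $Z_1,\dots,Z_n$ be independent centered $p\times q$ matrices with $\sum_t\E\ip{Z_t}A^2\le n\fn A^2$ for all $A$. Let $0\preceq Q\preceq I_q$ and $D\ge p+\tr Q^2$. There are a random set $J\subseteq[n]$ and a variable $\eta\ge0$, with $\eta+\eta^2$ being $D$-small, such that $|J|\le CD+\eta$ and $G=\sum_{t\notin J}Z_t$ satisfies
\[
|\ip{GQ}A|\le C\sqrt{nD}\,\nuc A+\eta\sqrt n\,\fn A\quad\text{for all }A.
\]
If each $Z_t$ has the same law as $-Z_t$, then also $\E\ip GA^2\le2n\fn A^2$ for every fixed $A$.
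\end{lemma}

Put $\tX_t=\sqrt{d_1/2}\,X_tL^{-1/2}$. To a matrix $\Delta$ with $\|\Delta\|_\infty\le2\alpha$ associate
\[
A=\sqrt{2/d_1}\,\Delta L^{1/2},\qquad \delta_t=\ip{X_t}\Delta=\ip{\tX_t}A .
\]
The last equality holds because $x_t$ lies in the range of $L$ almost surely. We have $|\delta_t|\le4\alpha\le\gamma$. Since $i_t$ is uniform and independent of $x_t$,
\begin{equation}\label{eq:iso}
\sum_t\E\delta_t^2=n\fn A^2,\qquad \sum_t\E\ip{\tX_t}{A'}^2\le n\fn{A'}^2\quad\text{for every }A'.
\end{equation}

\begin{lemma}[{\bf Gradient bound}]\label{lem:grad}
Suppose that the pairs $(X_t,\xi_t)$ are independent, $|\xi_t|\le1$ and $\E[\xi_t\mid X_t]=0$. For a $D$-small $\zeta$ and all $\|\Delta\|_\infty\le2\alpha$,
\[
\Big|\sum_t\xi_t\delta_t\Big|\le\frac n{8\gamma}\fn A^2+C\sqrt{nD}\,\nuc A+C\gamma(D+\zeta).
\]
\end{lemma}

\begin{lemma}[{\bf Restricted strong convexity}]\label{lem:rsc}
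For a $D$-small $\zeta$ and all $\|\Delta\|_\infty\le2\alpha$,
\[
\sum_t\delta_t^2\ge\frac n2\fn A^2-C\gamma\sqrt{nD}\,\nuc A-C\gamma^2(D+\zeta).
\]
\end{lemma}

We also use the standard inequality
\begin{equation}\label{eq:dec}
\nuc A+\nuc M-\nuc{M+A}\le2\sqrt{2r}\,\fn A+2\sum_{j>r}\sigma_j(M).
\end{equation}
To verify it, let $M_r$ be the best rank-$r$ approximation of $M$. Obtain $A''$ by projecting $A$ on both sides away from the singular spaces of $M_r$, and let $A'=A-A''$. Then $\nuc{M_r+A''}=\nuc{M_r}+\nuc{A''}$, and $\nuc{A'}\le\sqrt{2r}\fn A$ because $A'$ has rank at most $2r$. The triangle inequality gives \eqref{eq:dec}.

Now take $\Delta=\hT-\Theta^*$ and $M=\sqrt{2/d_1}\,\Theta^*L^{1/2}$. Let $\bar\lambda=\lambda\sqrt{d_1/2}$ and $\xi_t=f(\ip{X_t}{\Theta^*})-y_t$. On $[-2\alpha,2\alpha]$ we have $\ell_t''\ge1/\gamma$. The optimality of $\hT$ and Lemmas \ref{lem:grad} and \ref{lem:rsc} give
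\begin{align*}
n\bar\lambda\big(\nuc M-\nuc{M+A}\big)&\ge\sum_t\xi_t\delta_t+\frac1{2\gamma}\sum_t\delta_t^2\\
&\ge\frac n{8\gamma}\fn A^2-C\sqrt{nD}\,\nuc A-C\gamma(D+\zeta).
\end{align*}
If $C_0$ is large, then $C\sqrt{nD}\le n\bar\lambda$. By \eqref{eq:dec},
\[
\frac{\fn A^2}{8\gamma}\le2\bar\lambda\sqrt{2r}\,\fn A+2\bar\lambda\sum_{j>r}\sigma_j(M)+\frac{C\gamma(D+\zeta)}n .
\]
Solving this quadratic inequality and using $D/n\le C\bar\lambda^2$ proves the theorem. \qed

\subsection{Proof of Lemma \ref{lem:del}}

If $Q=0$, take $J=\emptyset$ and $\eta=0$. Otherwise we construct $J$ from the restrictions of the $Z_t$ to the range of $Q$. These satisfy the same hypotheses, so we may assume that $Q$ is invertible.

\medskip\noindent{\bf Two runs.} Order the summands uniformly at random. One run reads the first $\lceil n/2\rceil$ of them, and a separate run reads the others from the end. Within a run, condition on the indices and values read so far. The next index is uniform among at least $n/2$ unread ones. Hence the next summand $Z$ is centered and satisfies $\E\ip ZA^2\le2\fn A^2$. Let
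\[
H=\frac1{\sqrt2}\begin{pmatrix}0&Z\\Z^T&0\end{pmatrix},\qquad W=\begin{pmatrix}I_p&0\\0&Q^2\end{pmatrix},\qquad\epsilon=\sqrt{D/n}.
\]
For unit vectors $a=(a_1,a_2)$ and $b=(b_1,b_2)$ we have $\fn{a_1b_2^T+b_1a_2^T}\le1$, and so
\begin{equation}\label{eq:H}
\E(a^THb)^2\le1 .
\end{equation}

\medskip\noindent{\bf The potential.} For symmetric $T$ define
\[
\Phi(T)=\min\big\{u+n\tr(uW^{-1}-T)^{-1}:\ u>\lambda_{\max}(W^{1/2}TW^{1/2})\big\}.
\]
Then $\Phi(T)\ge\lambda_{\max}(W^{1/2}TW^{1/2})$ and $\Phi(0)\le2\sqrt{nD}$. The function of $u$ diverges at both ends of its domain, so the minimum is interior. At the minimizer, $R=(uW^{-1}-T)^{-1}\succ0$ satisfies $n\tr(RW^{-1}R)=1$. Since $W\preceq I$ and $\tr W\le D$,
\begin{equation}\label{eq:R}
n\tr R^2\le1,\qquad\tr R\le\fn{W^{1/2}}\fn{W^{-1/2}R}\le\epsilon .
\end{equation}

\medskip\noindent{\bf One step.} Let $T$ be the sum of the matrices $H$ accepted so far in the run, and let $u,R$ be as above. For the next $H$ put
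\[
K=R^{1/2}HR^{1/2},\qquad h=n\tr(RK),\qquad g=n\tr(RK^2).
\]
In an eigenbasis of $R$, with eigenvalues $\rho_a$,
\[
\fn K^2=\sum_{a,b}\rho_a\rho_bH_{ab}^2,\qquad h=n\sum_a\rho_a^2H_{aa},\qquad g=n\sum_{a,b}\rho_a^2\rho_bH_{ab}^2 .
\]
By \eqref{eq:H} and \eqref{eq:R}, conditionally on the past,
\[
\E\fn K^2\le\epsilon^2,\qquad\E h=0,\qquad\E h^2\le1,\qquad\E g\le\epsilon .
\]
Accept $H$ if $\fn K\le1/2$, $|h|\le1/\epsilon$ and $g\le1/\epsilon$. Otherwise put its index in $J$. By Markov's inequality, rejection has probability at most $6\epsilon^2$.

On acceptance,
\[
(uW^{-1}-T-H)^{-1}=R^{1/2}(I-K)^{-1}R^{1/2},\qquad 0\prec(I-K)^{-1}\preceq I+K+2K^2 .
\]
The same $u$ thus remains admissible, and $\Phi$ increases by at most $V=(h+2g)\one\{\text{accept}\}$. Since $\E h=0$, the Cauchy--Schwarz inequality on the rejection event gives $\E V\le(\sqrt6+2)\epsilon\le5\epsilon$. Also $V\le3/\epsilon$. Finally $\E[g^2\one\{\text{accept}\}]\le\E g/\epsilon\le1$, so $\E V^2\le9$. Using $e^x\le1+x+x^2$ for $x\le1$, we get
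\[
\E e^{\epsilon V/3}\le e^{3\epsilon^2},\qquad \E e^{\one\{\text{reject}\}}\le1+6(e-1)\epsilon^2\le e^{11\epsilon^2}.
\]

\medskip\noindent{\bf Summing the steps.} Let $J'$ be the rejected indices and $G'$ the sum of the accepted summands in one run. Iterate the last display and use $n\epsilon^2=D$. By Markov's inequality, each of
\[
\eta_1=\Big(\frac\epsilon3\sum V-4D\Big)_+,\qquad\eta_2=(|J'|-12D)_+
\]
exceeds $s\ge0$ with probability at most $e^{-D-s}$. The final value of $\Phi$ is at least $\|G'Q\|/\sqrt2$, so
\[
\|G'Q\|/\sqrt2\le14\sqrt{nD}+3\eta_1\sqrt{n/D}.
\]
Let $\eta$ be five times the sum of $\eta_1+\eta_2$ over the two runs. Then $\eta+\eta^2$ is $D$-small, $|J|\le24D+\eta$, and $\|GQ\|\le C\sqrt{nD}+\eta\sqrt{n/D}$. The bound on $\ip{GQ}A$ follows because $\nuc A\le\sqrt D\fn A$.

The acceptance rule is invariant under $H\mapsto-H$. For symmetric laws, the accepted sum in each run is therefore a martingale. Orthogonality of its increments gives $\E\ip GA^2\le2\sum_t\E\ip{Z_t}A^2$. \qed

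\subsection{Proof of Lemma \ref{lem:grad}}

By \eqref{eq:iso}, Lemma \ref{lem:del} applies to $Z_t=\xi_t\tX_t$, with $Q$ the projection onto the range of $L$. Each deleted term contributes at most $\gamma$. Hence
\[
\Big|\sum_t\xi_t\delta_t\Big|\le C\sqrt{nD}\,\nuc A+\eta\sqrt n\,\fn A+\gamma(CD+\eta).
\]
Use $\eta\sqrt n\fn A\le n\fn A^2/(8\gamma)+2\gamma\eta^2$, and set $\zeta=\eta+\eta^2$. \qed

\subsection{Proof of Lemma \ref{lem:rsc}}

We use symmetrization and contraction with a deterministic penalty $\Gamma(\Delta)$. Let $\Psi$ be convex and nondecreasing, let $g_t(\Delta)$ be independent bounded processes, and let $\varepsilon_t$ be independent random signs. Then
\begin{equation}\label{eq:sym}
\E\Psi\Big(\sup_\Delta\Big[\sum_t(g_t-\E g_t)-\Gamma\Big]\Big)\le\E\Psi\Big(\sup_\Delta\Big[2\sum_t\varepsilon_tg_t-\Gamma\Big]\Big).
\end{equation}
This is the usual argument with an independent copy, in which each copy receives half of $\Gamma$. Next, let $\phi$ be $1$-Lipschitz with $\phi(0)=0$, and let $T\subset\mathbb R^2$ be bounded. By \cite[proof of Theorem 4.12],
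\begin{equation}\label{eq:con}
\E\Psi\Big(\sup_{(a,b)\in T}[a+\varepsilon\phi(b)]\Big)\le\E\Psi\Big(\sup_{(a,b)\in T}[a+\varepsilon b]\Big).
\end{equation}

With $C$ from Lemma \ref{lem:grad}, take
\[
\Gamma=\frac n2\fn A^2+4C\gamma\sqrt{nD}\,\nuc A+4C\gamma^2D,\qquad U=\sup_{\|\Delta\|_\infty\le2\alpha}\Big[\sum_t(\E\delta_t^2-\delta_t^2)-\Gamma\Big].
\]
The square is $2\gamma$-Lipschitz on $[-\gamma,\gamma]$. Apply \eqref{eq:sym} with $\Psi(x)=x_+^2$, and then \eqref{eq:con} to one sign at a time. This gives
\[
\E U_+^2\le\E\Big(\sup_\Delta\Big[4\gamma\sum_t\varepsilon_t\delta_t-\Gamma\Big]\Big)_+^2\le C'\gamma^4e^{-D},
\]
where the last step is Lemma \ref{lem:grad} with $\xi_t=\varepsilon_t$. Set $\zeta=U_+/\gamma^2$ and use \eqref{eq:iso}. \qed

\section{Proof of the Upper Bound in Theorem \ref{thm:deg}}\label{app:deg}

Let $\widehat L=\frac1{2n}\sum_tx_tx_t^T$, and let $n_j$ count the sampled pairs that contain item $j$. Choose $K\subseteq[d_2]$ to minimize
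\[
q(K)=\min\{r,|K|\}(d_1+|K|)+\sum_{j\notin K}n_j .
\]
A minimizer is found by sorting the $n_j$. Set $x_t=0$ unless both items are in $K$, and let $\widehat L_K$ be the resulting empirical Laplacian. Solve \eqref{eq:est} over the whole box, with $\widehat L_K$ and the corresponding $\lambda_0$. Let $\Delta=\hT-\Theta^*$.

\medskip\noindent{\bf Empirical error.} Condition on the pairs. Since $\rank\widehat L_K\le|K|$, Corollary \ref{cor:L} applies with rank $\min\{r,|K|\}$. (If $\widehat L_K=0$, the error in that seminorm is zero.) Each discarded pair adds at most $\gamma^2/n$ to $\|\Delta\|_{\widehat L}^2/d_1$. Therefore
\[
\frac1{d_1}\E\|\Delta\|_{\widehat L}^2\le\frac{C\gamma^2}n\E\min_Kq(K)\le\frac{C\gamma^2}n\min_K\E q(K).
\]
We have $\E n_j=2n\pi_j$. The set $K=\{j:\pi_j>r/n\}$ gives $\E q(K)/n\le rd_1/n+2\varphi(r/n)$. Since $r\le d_1$, the set $K=\{j:\pi_j>d_1/n\}$ gives $\E q(K)/n\le2\varphi(d_1/n)$. The last display is thus at most $C\gamma^2\cR$.

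\medskip\noindent{\bf Population error.} Let $H=\{j:\pi_j>1/n\}$, and let $L_H$ be the Laplacian of the edges inside $H$ with their weights from $P$. Apply Lemma \ref{lem:rsc} with a single row, setting $x_t=0$ for pairs not inside $H$. For a single row $\nuc A=\fn A$. Hence, simultaneously for all $\|\theta\|_\infty\le2\alpha$,
\[
\theta^TL_H\theta\le4\theta^T\widehat L\theta+C\gamma^2(1+|H|+\zeta)/n,\qquad\E\zeta\le C .
\]
Moreover $\theta^T(L-L_H)\theta\le\gamma^2\sum_{j\notin H}\pi_j$, and
\[
\frac1n\le\varphi\Big(\frac1n\Big)=\frac{|H|}n+\sum_{j\notin H}\pi_j\le\cR .
\]
Applying these bounds to each row of $\Delta$ gives $\E\|\Delta\|_L^2/d_1\le C\gamma^2\cR$. \qed

\section{Proof of Theorem \ref{thm:F}}\label{app:F}

Let $\E_2$ denote expectation given the first half of the data. Write $Y=\Theta^*+B+N$, where $B=\E_2Y-\Theta^*$. Put $\beta=d_1\cT/n$.

\begin{lemma}[{\bf Bias}]\label{lem:bias}
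We have $\E\|B\|_1^2\le C_\alpha\beta^2$.
\end{lemma}

\begin{lemma}[{\bf Noise}]\label{lem:noise}
The variable $U=\sup_{\|\Delta\|_\infty\le2\alpha}[\ip N\Delta-\tau\nuc\Delta-\frac14\fn\Delta^2]$ satisfies
\[
\E U\le C_\alpha\big(d_1\cS/n+\min\{\beta,\beta^2\}\big).
\]
\end{lemma}

The box constraint limits the effect of a perturbation that is small in $\ell_1$. Indeed, if $\|\Delta\|_\infty\le2\alpha$, then $\ip M\Delta\le\|M\|_1\min\{2\alpha,\fn\Delta\}$ for any $M$. Hence
\begin{equation}\label{eq:l1}
\ip M\Delta-\tfrac18\fn\Delta^2\le\min\{2\alpha\|M\|_1,\,2\|M\|_1^2\}.
\end{equation}

Let $\Delta=\widetilde\Theta-\Theta^*$. The optimality of $\widetilde\Theta$ and \eqref{eq:dec} give
\[
\tfrac12\fn\Delta^2\le\ip{B+N}\Delta-\tau\nuc\Delta+2\tau\sqrt{2r}\,\fn\Delta .
\]
By \eqref{eq:l1} and the definition of $U$,
\[
\tfrac18\fn\Delta^2\le U+\min\{2\alpha\|B\|_1,2\|B\|_1^2\}+2\tau\sqrt{2r}\,\fn\Delta .
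\]
The last term is at most $\fn\Delta^2/16+32r\tau^2$, and $r\tau^2=C_1^2\gamma^2d_1\cS/n$. Take expectations, apply the two lemmas and divide by $d_1$. \qed

\subsection{Proof of Lemma \ref{lem:bias}}

Consider one sample from the second half, with edge $e$, and let $z^*=\ip X{\Theta^*}$. Then $\E_2[w\mid X]=z^*+b(X)$, where
\[
|b(X)|=\frac{|f(z^*)-f(z)-\psi(z)(z^*-z)|}{\psi(z)}\le\gamma(z-z^*)^2 .
\]
Here we used $|z|\le2\alpha$ and $|f''|\le1$. Since $\E[z^*X]=2\Theta^*L/d_1$ and $\Theta^*LL^\dagger=\Theta^*$, we have $B=\frac{d_1}2\E_2[b(X)XL^\dagger]$. Also $\|XL^\dagger\|_1=\kappa(e)$. Splitting over the classes gives
\[
\|B\|_1\le\gamma\sum_s2^{s+1}\|\hT_s-\Theta^*\|_{L_s}^2 .
\]
Let $k_s=\rank L_s$. The matrix $\Theta^*L_s^{1/2}$ has rank at most $\min\{r,k_s\}$. By Corollary \ref{cor:L} and Minkowski's inequality,
\[
(\E\|B\|_1^2)^{1/2}\le\frac{C\gamma^3d_1}n\sum_s2^s\big(d_1\min\{r,k_s\}+rk_s\big).
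\]
The edges of a maximum spanning tree with $\kappa(e)\ge2^s$ form a spanning forest of the graph of all such edges. Thus $k_s\le\#\{k:\kappa_k\ge2^s\}$. For every integer $l<d_2$ it follows that
\[
\sum_s2^s\min\{l,k_s\}\le\sum_{k\le l}\ \sum_{s:\,2^s\le\kappa_k}2^s\le2\sum_{k\le l}\kappa_k .
\]
Taking $l=r$ and $l=d_2-1$ bounds the sum in the previous display by $2\cT$. \qed

\subsection{Proof of Lemma \ref{lem:noise}}

Condition on the first half, and note that $|w_t|\le2\gamma$. By \eqref{eq:sym} with $\Psi(x)=x$, we may replace $N$ by
\[
\frac{d_1}m\sum_t\varepsilon_tw_tX_tL^\dagger=a\sum_tZ_tL^{-1/2},\qquad Z_t=\frac{\varepsilon_tw_t}{2\gamma}\tX_t,\quad a=\frac{2\gamma\sqrt{2d_1}}m .
\]
Let $\Pi$ be the projection onto $v_1,\dots,v_r$, and set
\[
Q=\sqrt{rd_1/\cS}\;L^{-1/2}(I-\Pi).
\]
Since $\cS\ge rd_1/\mu_r$ and $\cS\ge r\tr L^\dagger$, we have $0\preceq Q\preceq I$ and $\tr Q^2\le d_1$. By \eqref{eq:iso}, Lemma \ref{lem:del} applies to the $m$ symmetric summands $Z_t$ with $D=2d_1$. The symmetrized noise splits as $N_1+N_2+N_3$, where
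\[
N_1=aGL^{-1/2}\Pi,\qquad N_2=a\sqrt{\cS/(rd_1)}\,GQ,\qquad N_3=\frac{d_1}m\sum_{t\in J}\varepsilon_tw_tX_tL^\dagger .
\]

For the $r$ least accurately measured directions, the last assertion of Lemma \ref{lem:del} gives
\[
\E\fn{N_1}^2=a^2\sum_{i\le d_1}\sum_{k\le r}\frac{\E\ip G{e_iv_k^T}^2}{\mu_k}\le2a^2m\cS\le\frac{C\gamma^2d_1\cS}n .
\]
For the other directions, if $C_1$ is large,
\[
\ip{N_2}\Delta\le\tau\nuc\Delta+C\gamma\eta\sqrt{\cS/n}\,\fn\Delta .
\]
Therefore
\[
\E\sup_\Delta\Big[\ip{N_1+N_2}\Delta-\tau\nuc\Delta-\tfrac18\fn\Delta^2\Big]\le2\E\big(\fn{N_1}+C\gamma\eta\sqrt{\cS/n}\big)^2\le\frac{C\gamma^2d_1\cS}n .
\]
For the deleted terms, $\|N_3\|_1\le2\gamma d_1\kappa_1|J|/m$. Since $\E|J|^2\le Cd_1^2$ and $d_1\kappa_1\le\cT$, we get $\E\|N_3\|_1^2\le C\gamma^2\beta^2$. Applying \eqref{eq:l1} to $N_3$ finishes the proof. \qed

\section{Proofs of the Information-theoretic Lower Bounds}\label{app:lb}

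We use a form of Assouad's lemma in which some hypotheses may be infeasible.

\begin{lemma}\label{lem:assouad}
Let $F_l$ be finitely many matrices with $n\|F_l\|_L^2/d_1\le1/2$. Let $|\cdot|$ be a seminorm and let $u_l\ge0$ satisfy $|\sum_lc_lF_l|^2\ge\sum_lc_l^2u_l$ for all real $c_l$. Suppose that $\Theta_\omega=\sum_l\omega_lF_l$ lies in $\Omega_{\alpha,r}$ for at least $7/8$ of the sign vectors $\omega$. Then
\[
\inf_{\hT}\sup_{\Theta^*\in\Omega_{\alpha,r}}\E|\hT-\Theta^*|^2\ge\frac18\sum_lu_l .
\]
\end{lemma}

\begin{proof}
Bernoulli laws whose logits differ by $\delta$ have Kullback--Leibler divergence at most $\delta^2/8$. Flipping $\omega_l$ thus changes the law of the data by at most $n\|F_l\|_L^2/d_1\le1/2$ in divergence. By Pinsker's inequality, the change in total variation is at most $1/2$. Under the uniform prior, any estimate of $\omega_l$ is therefore wrong with probability at least $1/4$.

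Let $\Theta_{\hat\omega}$ be a hypothesis nearest to $\hT$. Then
\[
|\hT-\Theta_\omega|^2\ge\tfrac14|\Theta_{\hat\omega}-\Theta_\omega|^2\ge\sum_lu_l\one\{\hat\omega_l\ne\omega_l\}.
\]
The right side has mean at least $\frac14\sum_lu_l$. The infeasible $\omega$ contribute at most $\frac18\sum_lu_l$ to this mean.
\end{proof}

Below, $a=\min\{\alpha,1\}/2$. By \emph{blocks} we mean $r$ fixed disjoint sets of $\lfloor d_1/r\rfloor\ge d_1/(2r)$ users each.

\subsection{Proof of the Lower Bound in Theorem \ref{thm:deg}}

Let $V$ be one side of a maximum cut, and write $\pi(K)=\sum_{j\in K}\pi_j$. Every vertex sends at least half its degree across the cut. So $\theta^TL\theta\ge\frac12\sum_j\pi_j\theta_j^2$ whenever $\theta$ is supported on $V$. Also $\one_K^TL\one_K\le\pi(K)$ for every $K$. For a given $x>0$, we can choose the side so that $\sum_{j\in V}\min\{\pi_j,x\}\ge\varphi(x)/2$.

Take disjoint rectangles $U_l\times K_l\subseteq[d_1]\times V$ that use at most $r$ distinct sets $U_l$, or at most $r$ distinct sets $K_l$. Put $q_l=|U_l|\pi(K_l)/d_1$, and omit rectangles with $q_l=0$. Let $F_l$ be the matrix
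\[
a\min\{1,(nq_l)^{-1/2}\}\,\one_{U_l}\one_{K_l}^T
\]
with its rows centered on each component. Centering is linear, preserves $\|\cdot\|_L$, does not raise the rank, and at most doubles $\|\cdot\|_\infty$. Hence every $\Theta_\omega$ is feasible. Lemma \ref{lem:assouad} applies to $\|\cdot\|_L/\sqrt{d_1}$ with $u_l=\frac12a^2\min\{q_l,1/n\}$. The risk is thus at least $\frac{a^2}{16}\sum_l\min\{q_l,1/n\}$.

\medskip\noindent{\bf The first term of $\cR$.} Take $x=r/n$, and pair every block with every single item of $V$. The sum is at least $\varphi(r/n)/4$.

\medskip\noindent{\bf The second term of $\cR$.} Take $x=d_1/n$. Let each item of $V$ with $\pi_j\ge x$ form its own group. Merge the others greedily into groups of mass in $[x,2x)$, with at most one lighter group left over. Summed over all groups, $\min\{\pi(K),x\}$ is at least $\varphi(x)/4$. If there are more than $r$ groups, keep only $r$ of mass at least $x$. Pair each remaining group with every single user. The sum $\sum_l\min\{q_l,1/n\}$ is then at least $\min\{rx,\varphi(x)/4\}$.

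The larger of the two bounds gives the claim. \qed

\subsection{Proof of Theorem \ref{thm:Flb}}

Let $n'=n+n_0$. We apply Lemma \ref{lem:assouad} to the norm $\fn\cdot/\sqrt{d_1}$ and to each of the families
\[
\Big\{a\sqrt{\tfrac{d_1}{n'\mu_k}}\,e_iv_k^T:\ i\le d_1,\ k\le r\Big\},\qquad
\Big\{a\sqrt{\tfrac{r}{n'\mu_k}}\,\one_Uv_k^T:\ U\text{ a block},\ k<d_2\Big\}.
\]
Each family is orthogonal, so we may take $u_l=\fn{F_l}^2/d_1$. Each member satisfies $n\|F_l\|_L^2/d_1\le a^2$. Every $\Theta_\omega$ has centered rows and rank at most $r$.

Each entry of $\Theta_\omega$ is a Rademacher sum with variance at most $a^2\nu/n'\le\alpha^2/(4\log(16d_1d_2))$. By Hoeffding's inequality and a union bound, $\|\Theta_\omega\|_\infty\le\alpha$ with probability at least $7/8$.

For the first family, $\sum_lu_l=a^2d_1\sum_{k\le r}\mu_k^{-1}/n'$. For the second, $\sum_lu_l\ge a^2r\tr(L^\dagger)/(2n')$. The larger of these is at least $a^2\cS/(3n')$. \qed

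\section{Proof of Corollary \ref{cor:F} and of the Tabulated Rates}\label{app:ex}

The first claim follows from Theorems \ref{thm:F} and \ref{thm:Flb}. In cases (a), (c) and (d) it suffices to show that $\cT\le C\cS$.

\medskip\noindent{\bf Trees.} Suppose that removing $e$ leaves a component $K$ of size $l$. Then $L^\dagger x_e=\pm P_e^{-1}(\one_K-(l/d_2)\one)$, and so
\[
\kappa(e)=\frac{2l(d_2-l)}{d_2P_e}=2P_e\|L^\dagger x_e\|^2=2u_e^TL^\dagger u_e,\qquad u_e=\sqrt{P_e}\,L^{-1/2}x_e .
\]
The $d_2-1$ vectors $u_e$ are orthonormal, since $\sum_eu_eu_e^T$ is a projection of rank $d_2-1$. Ky Fan's maximum principle gives $\sum_{k\le s}\kappa_k\le2\sum_{k\le s}\mu_k^{-1}$ for every $s$. Hence $\cT\le2\cS$.

On the line, $\mu_k\asymp k^2/d_2^3$ and $v_k(j)^2\le2/d_2$. Thus $\cS\asymp d_1d_2^3$ and $\nu\le2\cS/d_2$.

\medskip\noindent{\bf Expanders.} On any connected graph $\sum_k\mu_k=1$. This implies $\sum_{k\le s}\mu_k^{-1}\ge s(d_2-1)$ for every $s$, and so $\cS\gtrsim rd\,d_2$. If $\mu_1\ge c/d_2$, use \eqref{eq:est} with $\Omega=\Omega_\alpha$. Corollary \ref{cor:L} and the inequality $\fn\Delta^2\le\|\Delta\|_L^2/\mu_1$ give the upper bound.

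The complete graph and the star have $\mu_1\asymp1/d_2$, so $\cS\asymp rd\,d_2$. Take the real Fourier basis on the vertices of the complete graph, and on the leaves of the star. The one remaining eigenvalue of the star is at least $1/2$. In both cases $v_k(j)^2/\mu_k\le4$ for all $j,k$, so $\nu\le4rd$.

\medskip\noindent{\bf Barbell.} Let $p\asymp d_2^{-2}$ be the common edge weight. As for trees, the bridge has $\kappa(e)=d_2/(2p)$. For an edge inside a clique, a solution of $Lu=x_e$ equals $2x_e/(pd_2)$ on that clique. On the other clique it is constant, equal to its value at the end of the bridge. After centering, this gives $\kappa(e)\le4/p$. Hence $\cT\le10d_1d_2/p$.

The centered indicator of one clique shows that $\mu_1^{-1}\ge d_2/(4p)$, and so $\cT\le40\cS$. The graph has diameter three, so every effective resistance is at most $3/p$. By convexity, $L^\dagger_{jj}\le3/p$. Therefore $\cS\asymp d_1d_2^3$ and $\nu\lesssim d_1d_2^2$.

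\medskip\noindent{\bf Torus.} The edge weight is $1/(4d_2)$. The real Fourier basis has $\mu_k\asymp k/d_2^2$ and $v_k(j)^2\le2/d_2$. For $d_1\ge d_2\ge r^2$, this gives $\cS\asymp d_1d_2^2\log(1+r)$ and $\nu\le2\cS/d_2$.

Start two random walks with generator $-L$ at the ends of an edge $e$. Let them move together in the coordinate where they agree, and independently in the other until they meet. Their difference is a simple random walk on a cycle of length $\sqrt{d_2}$, started at one and jumping at rate $1/d_2$. The expected meeting time is $d_2(\sqrt{d_2}-1)$. By the coupling inequality,
\[
\kappa(e)\le\int_0^\infty\|e^{-tL}x_e\|_1\,dt\le2d_2^{3/2}.
\]
Hence $\cT\le4rd_1d_2^{3/2}\le4d_1d_2^2\le C\cS$. \qed

\end{document}
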